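# When randomization beats sequential greedy in online multi-agent sensing and coverage

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-agent systems; Submodular functions; Online algorithms; Greedy algorithms; Approximation ratio

## Abstract

Mobile sensors are often dispatched one at a time, before the remaining agents are known. The sequential greedy algorithm then obtains at least half of the optimal detection value. We study when a randomized algorithm can do better against a worst-case arrival sequence fixed in advance. Suppose that sensing is Boolean and that strategy sets are drawn freely from a class of set systems closed under disjoint unions. We prove that a ratio above 1/2 is achievable if and only if the class excludes a *mosaic* of some order, that is, a stack of partitions whose sets are pairwise dissimilar. One polynomial-time algorithm handles all positive cases and extends to probabilistic sensing. The negative cases need no complexity assumption. For heterogeneous Elfes sensors in the plane, with finite strategy sets and at most $D$ nodes per sensing disk, the best ratio lies between $1/2+\Omega(1/\log D)$ and $1/2+O(\log\log D/\log D)$. With integer positions and bounded sensing radii, the gain over 1/2 is independent of the numbers of agents and nodes. The constants in the gains are very small.

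## 1. Introduction

Teams of mobile sensors are used for surveillance, environmental monitoring and emergency response. Their members often become available at different times. A planner must then position each agent without knowing where the later agents will start, how far they can move, or which sensors they will carry.

Lee et al. (2021) formulated the mobile multi-agent sensing problem as submodular maximization under a partition matroid. They solved it with the sequential greedy algorithm and observed that this algorithm also works online. Its worst-case ratio is 1/2. They improved the bound on favorable instances and asked for algorithms with better ratios.

No deterministic online algorithm improves the worst case. If the first agent can reach either of two distant nodes, the second may be able to reach only the node that the first has chosen. Randomization overcomes this obstacle in online matching, but sensing regions overlap partially, differ in size and detect events with different probabilities. We ask which sensing structures allow randomization to help, and prove three results.

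1. **A dichotomy.** Consider Boolean sensing with arbitrary strategy sets over a class of set systems closed under disjoint unions. If the class has no mosaic of order $k$ (Definition 1), a polynomial-time algorithm has ratio $1/2+2^{-O(k)}$. If it has mosaics of every order, no algorithm has ratio above 1/2, even with unlimited computation.
2. **The planar problem.** For Elfes sensors with arbitrary allowable distances, radii and nonnegative decay factors, finite strategy sets, and at most $D$ nodes per sensing disk, we determine the best gain over 1/2 up to a factor $O(\log\log D)$. Without a bound on $D$, sequential greedy is optimal, even for collinear nodes.
3. **Bounded local choice.** If strategy sets are arbitrary finite sets of sites and each node can be sensed from at most $K$ sites, the best ratio is $1/2+\Theta(1/K)$. The algorithmic bound covers integer positions with bounded radii.

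The algorithm draws two strategies for each agent and keeps the first unless the second is clearly better. In the absence of large mosaics, the marginal gains of similar strategies fluctuate enough for this comparison to pay.

### 1.1. Related work

The ratio 1/2 is due to Fisher et al. (1978), and its refinement by curvature to Conforti and Cornuéjols (1984). The ratio $1-1/e$ is achievable offline (Calinescu et al., 2011). Geometry permits better offline ratios under a cardinality constraint (Chaplick et al., 2018; Bhore et al., 2026). Greedy exceeds 1/2 when the arrival order is uniformly random (Korula et al., 2018; Buchbinder et al., 2020). Randomization also helps when each arrival has few alternatives (Dobzinski and Schapira, 2006; Azar et al., 2011). We assume neither a random order nor a bound on the number of alternatives.

In a worst-case order, $1-1/e$ is achievable for unweighted and vertex-weighted matching (Karp et al., 1990; Aggarwal et al., 2011) and for matroid rank valuations (Hathcock et al., 2024). Fahrbach et al. (2022) broke the 1/2 barrier for edge-weighted matching with free disposal by introducing online correlated selection. Blanc and Charikar (2021) improved their constant, and Huang et al. (2020) treated AdWords. These are the closest algorithmic results. We share their aim of improving on independent random choices, and we discount heavily used resources as in Mehta et al. (2007). Their constants are much better than ours, but their methods use the fact that each choice consumes a single offline resource.

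On the negative side, Kapralov et al. (2013) showed that no polynomial-time online algorithm exceeds 1/2 for general coverage valuations unless NP = RP. Our general impossibility proof follows their staged construction. We replace its computational hardness by a sampling argument adapted from Katz and Trevisan (2000). Our planar estimate uses random sampling in the manner of Clarkson and Shor (1989). We know of no earlier characterization of the set systems on which greedy can be beaten.

Section 2 defines the problem and the structural conditions. Section 3 presents the algorithm and its ratios. Section 4 proves the impossibility results, and Section 5 concludes.

## 2. Problem statement

Let $B=\{1,\dots,N\}$ be a set of nodes with weights $E_j\ge0$. We identify a strategy with its *footprint* $a\in[0,1]^B$, where $a(j)$ is the probability of detecting an event at node $j$. Agent $t\in\{1,\dots,M\}$ has a finite nonempty set $\mathcal X_t$ of footprints. Operations on vectors are coordinatewise, and $\langle u\rangle=\sum_jE_ju(j)$. The problem is

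$$
\mathrm{OPT}=\max\Big\{\Big\langle 1-\prod_{t=1}^M(1-a_t)\Big\rangle:\ a_t\in\mathcal X_t\text{ for all }t\Big\}.\tag{1}
$$

In the *mobile sensing problem*, node $j$ lies at $v_j\in\mathbb R^2$. Agent $t$ chooses a position $l$ within distance $AL_t$ of its current location. Its Elfes footprint is $a(j)=\exp(-\lambda_t\|l-v_j\|)$ if $\|l-v_j\|\le\delta_t$, and $a(j)=0$ otherwise. Here $\lambda_t\ge0$. As in Lee et al. (2021), algorithms are given finitely many candidate positions.

A *sequential algorithm* knows the nodes and weights. It receives $\mathcal X_1,\mathcal X_2,\dots$ and chooses irrevocably from each set before seeing the next. It has *ratio* $r$ if its expected value is at least $r\cdot\mathrm{OPT}$ on every input sequence fixed in advance.

The *core* of a footprint is $C(a)=\{j:a(j)\ge1/2\}$. An instance is *based on* a finite set system $(B,\mathcal S)$ if every nonempty core belongs to $\mathcal S$. It is *Boolean* if all footprints are 0–1 vectors. The core of an Elfes footprint is the set of nodes in a disk of radius $\min\{\delta_t,\ln2/\lambda_t\}$.

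For weights $w\ge0$, write $w(C)=\sum_{j\in C}w_j$.

**Definition 1.** A *mosaic of order* $k\ge2$ in $(B,\mathcal S)$ consists of weights $w\ge0$ with $w(B)>0$ and subfamilies $\mathcal P_1,\dots,\mathcal P_k\subseteq\mathcal S$ such that:

- every node of positive weight lies in exactly one member of each $\mathcal P_i$;
- $w(C\cap C')\le\frac1k\max\{w(C),w(C')\}$ whenever $C\in\mathcal P_i$, $C'\in\mathcal P_{i'}$ and $i\ne i'$.

For example, repeatedly dividing a row of $k^k$ nodes into $k$ equal intervals gives a mosaic of order $k$. So do $k$ parallel classes of lines in a finite affine plane of order at least $k$. Sets of size at most $D$ admit no mosaic of order $D+1$, because two sets through a heaviest node violate the second condition.

The algorithm uses a quantitative condition. Fix $\phi=1/500$.

**Definition 2.** Let $\theta,\gamma\in(0,1]$. Given $w$, call two sets *similar*, written $C\sim C'$, if $w(C\cap C')\ge\theta\max\{w(C),w(C')\}$. The system $(B,\mathcal S)$ has the *$(\theta,\gamma)$-collision property* if, for all $w\in\mathbb R_{\ge0}^B$ and $\nu\in\mathbb R_{\ge0}^{\mathcal S}$ with

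$$
\sum_{C\ni j}\nu_C\le1\ \text{ whenever }w_j>0,\qquad \sum_C\nu_Cw(C)\ge\phi\,w(B),\tag{2}
$$

we have

$$
\sum_{C\sim C'}\nu_C\nu_{C'}\,w(C\cap C')\ge\gamma\,w(B).\tag{3}
$$

The sum is over ordered pairs and includes $C=C'$.

**Theorem 1.** *A set system with no mosaic of order $k$ has the collision property with $\theta=(\phi/e)^k/(3k^2)$ and $\gamma=\phi^k/k^2$.*

**Proof.** Suppose that $w,\nu$ satisfy (2) and violate (3), with $w(B)=1$. Put $y_j=\sum_{C\ni j}\nu_C$. Let $S_j$ be the sum of $\nu_C\nu_{C'}$ over similar pairs containing $j$. Then $\sum_jw_jy_j\ge\phi$ and $\sum_jw_jS_j<\gamma$.

Form $k$ layers, each containing an independent Poisson number of copies of each $C$, with mean $\nu_C$. Let $U$ consist of the nodes of positive weight that lie in exactly one set of each layer, with no two of these sets similar. For $w_j>0$,

$$
\Pr(j\in U)\ge e^{-k}\Big(y_j^k-\binom k2S_j\Big).
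$$

Jensen's inequality gives $\mathbb Ew(U)\ge\frac12(\phi/e)^k$. The sampled sets have expected total weight at most $k$. Hence, for some outcome, $w(U)$ exceeds $k\theta$ times their total weight.

While a sampled set satisfies $0<w(C\cap U)<k\theta\,w(C)$, delete its nodes from $U$. Each set causes at most one deletion, so $U$ keeps positive weight. Two sets from different layers that now share a node of $U$ satisfy

$$
w(C\cap C'\cap U)<\theta\max\{w(C),w(C')\}\le\tfrac1k\max\{w(C\cap U),w(C'\cap U)\}.
$$

The layers, with $w$ restricted to $U$, form a mosaic of order $k$. This is a contradiction. □

## 3. Algorithm and approximation ratios

### 3.1. Two-sample sequential algorithm

Given $\theta$ and $\gamma$, set

$$
\eta=10^{-6}\theta^2,\qquad\kappa=\eta/30,\qquad\zeta=10^{-13}\theta^4\gamma,\qquad\varepsilon=\kappa\zeta,
$$

and define

$$
\psi(p,s)=ps\big[1-(1-s)\big(\varepsilon+\kappa(1-p)\big)\big].
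$$

The product $ps$ is the gain from detection probability $p$ at a node that is currently missed with probability $s$. The bracket slightly discounts nodes that are already well covered, especially when $p$ is small.

**Algorithm 1. Two-sample sequential algorithm**

Set $R_1=\mathbf 1$. When agent $t$ arrives:

1. Compute $s_t=\mathbb ER_t$, where the expectation is over all earlier random choices.
2. Find a distribution $x_t$ on $\mathcal X_t$ that maximizes
$$
\sum_ax_t(a)\langle\psi(a,s_t)\rangle-\frac\kappa2\langle\bar a_t^{\,2}s_t\rangle,\qquad\text{where }\bar a_t=\sum_ax_t(a)\,a.
$$
3. Draw $a_t$ and $a'_t$ independently from $x_t$.
4. If $\langle a'_tR_t\rangle>(1+\eta)\langle a_tR_t\rangle$, *switch* and choose $a'_t$. Otherwise choose $a_t$.
5. Set $R_{t+1}=R_t(1-a)$, where $a$ is the chosen footprint.

The vector $s_t$ and the distribution $x_t$ depend only on the input, so the first samples $a_1,\dots,a_M$ are independent. The optimality condition in Step 2 is

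$$
\langle\psi(b,s_t)\rangle-\kappa\langle b\,\bar a_ts_t\rangle\le\mathbb E\langle\psi(a_t,s_t)\rangle-\kappa\langle\bar a_t^{\,2}s_t\rangle\qquad(b\in\mathcal X_t).\tag{4}
$$

### 3.2. Approximation ratio

**Theorem 2.** *On instances based on a set system with the $(\theta,\gamma)$-collision property, Algorithm 1 has ratio at least $1/2+\varepsilon/16$. An implementation using polynomially many operations in the input size and $1/\varepsilon$ has ratio at least $1/2+\varepsilon/32=1/2+\Omega(\theta^6\gamma)$.*

**Proof.** We use three lemmas. The first concerns a single node.

**Lemma 1.** *For $s,p_1,\dots,p_M\in[0,1]$ and $P=1-\prod_t(1-p_t)$,*

$$
P\le1-s+\sum_t\psi(p_t,s)+\varepsilon s(1-s)\big(\tfrac32P-\tfrac12\big).
$$

**Proof.** Let $X$ be a sum of independent Bernoulli variables with means $p_t$. Put $m=\mathbb E|X-1|=(1-P)+(\mathbb EX-P)$. Splitting each term $p_t(1-p_t)$ according to whether all the other variables vanish gives

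$$
\operatorname{Var}X\le\Pr(X=0)\,\mathbb EX+\mathbb E[X\mathbf 1_{X\ge2}]\le\Pr(X=0)+3\,\mathbb E(X-1)^+\le3m.
$$

The right side of the claim minus its left side equals

$$
(1-s)(1-P)+s(\mathbb EX-P)-s(1-s)\big[\varepsilon(\mathbb EX-1)+\tfrac32\varepsilon(1-P)+\kappa\operatorname{Var}X\big].
$$

This is at least $s(1-s)\,m\,(1-\frac52\varepsilon-3\kappa)\ge0$. □

We now compare the algorithm with the process that always keeps its first sample. Define

$$
\tilde R_t=\prod_{i<t}(1-a_i),\qquad\sigma_t=\mathbb E\tilde R_t=\prod_{i<t}(1-\bar a_i),\qquad u_t=\mathbb E[a_t(1-a_t)].
$$

Write $\sigma=\sigma_{M+1}$, $s=s_{M+1}$ and $\mathrm{ALG}=\langle1-s\rangle$. Let $a_1^*,\dots,a_M^*$ be an optimal solution and $P=1-\prod_t(1-a_t^*)$. Put

$$
\mu=\langle P\sigma(1-\sigma)\rangle,\qquad Q_t=\langle\bar a_t^{\,2}\sigma_t\rangle,\qquad Q=\sum_tQ_t,\qquad V=\sum_t\langle u_t\sigma_t(1-\sigma_t)\rangle,
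$$

$$
F=\sum_t\mathbb E\big(\langle a'_t\tilde R_t\rangle-(1+\eta)\langle a_t\tilde R_t\rangle\big)^+.
$$

Here $Q$ measures overlap between the two samples of an agent, $V$ measures non-Boolean sensing, and $F$ measures opportunities to switch. Each gives an improvement over the greedy bound.

**Lemma 2.** $\ \mathrm{OPT}\le(2-\frac\varepsilon2)\mathrm{ALG}+\frac32\varepsilon\mu-\frac\kappa2(F+Q+V)$.

**Proof.** Let $Z_t$ indicate a switch at agent $t$, and put

$$
\beta=\sum_t\mathbb E\big[Z_t\langle(a'_t-a_t)R_t\rangle\big],\qquad h_t=\mathbb E\big[Z_t\langle(a'_t+a_t)R_t\rangle\big],\qquad H=\sum_th_t.
$$

Then $\mathrm{ALG}=\sum_t\langle\bar a_ts_t\rangle+\beta$. The switching rule gives $H\le(1+2/\eta)\beta\le3\beta/\eta$.

Let $d_t=\mathbb E|R_t-\tilde R_t|$. We have

$$
|R_{t+1}-\tilde R_{t+1}|\le|R_t-\tilde R_t|(1-a_t)+Z_tR_t(a_t+a'_t).
$$

Taking expectations and summing yields

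$$
\langle d_{M+1}\rangle+\sum_t\langle\bar a_td_t\rangle\le H.\tag{5}
$$

Replacing $\tilde R_t$ by $R_t$ in the definition of $F$ therefore gives $F\le\beta+3H\le10\beta/\eta$.

Next,

$$
\begin{aligned}
\langle\psi(a_t^*,s)\rangle&\le\langle\psi(a_t^*,s_t)\rangle-\kappa\langle a_t^*(s_t-s_{t+1})\rangle\\
&\le\langle\psi(a_t^*,s_t)\rangle-\kappa\langle a_t^*\bar a_ts_t\rangle+\kappa h_t.
\end{aligned}\tag{6}
$$

The first inequality uses $\partial\psi/\partial s\ge\kappa p$ and $s\le s_{t+1}$. The second uses $s_t-s_{t+1}\ge\bar a_ts_t-\mathbb E[Z_tR_ta_t]$. Combining Lemma 1, (6) and (4), we obtain

$$
\begin{aligned}
\mathrm{OPT}\le{}&2\mathrm{ALG}-\beta+\kappa H+\varepsilon\big\langle s(1-s)(\tfrac32P-\tfrac12)\big\rangle\\
&-\varepsilon\sum_t\langle\bar a_ts_t(1-s_t)\rangle-\kappa\sum_t\langle u_ts_t(1-s_t)\rangle-\kappa\sum_t\langle\bar a_t^{\,2}s_t\rangle.
\end{aligned}
$$

Replace $s,s_t$ by $\sigma,\sigma_t$ in the last four terms. Since $|s_t-\sigma_t|\le d_t$, $u_t\le\bar a_t$ and $\varepsilon\le\kappa$, inequality (5) bounds the cost by $4\kappa H$. Also, $\bar a_t\sigma_t=\sigma_t-\sigma_{t+1}$ implies

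$$
\sum_t\langle\bar a_t\sigma_t(1-\sigma_t)\rangle\ge\tfrac12\langle(1-\sigma)^2\rangle-\tfrac12Q.
$$

Finally, $\langle\sigma(1-\sigma)+(1-\sigma)^2\rangle=\langle1-\sigma\rangle\ge\mathrm{ALG}-H$. Thus

$$
\mathrm{OPT}\le(2-\tfrac\varepsilon2)\mathrm{ALG}+\tfrac32\varepsilon\mu-\beta+6\kappa H-\tfrac\kappa2(Q+V).
$$

The lemma follows because $6\kappa H+\frac\kappa2F\le\frac{23}{30}\beta$. □

**Lemma 3.** *If $\mathrm{OPT}=1$ and $\mu\ge1/12$, then $F+Q+V\ge\zeta$.*

**Proof.** We assume $Q+V\le\zeta$ and prove $F\ge\zeta$.

*Step 1: weights satisfying (2).* Put $w_j=E_jP(j)$ if $\sigma(j)\ge1/24$, and $w_j=0$ otherwise. Since $\langle P\rangle=1$,

$$
1\ge w(B)\ge\sum_jw_j(1-\sigma(j))\ge\tfrac1{24}.
$$

On the support of $w$ we have $1-\sigma\le\sum_t\bar a_t\le\ln24<4$.

Let $u=\sum_tu_t$. From $1-\sigma_{t+1}=\sum_{i\le t}\bar a_i\sigma_i\ge\sigma\sum_{i\le t}u_i$, we get

$$
Q+V\ge\sum_t\langle u_t\sigma_t(1-\sigma_{t+1})\rangle\ge\tfrac12\langle\sigma^2u^2\rangle\ge\tfrac1{1152}\Big(\sum_jw_ju(j)\Big)^2.
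$$

Hence $\sum_jw_ju(j)\le1/240$. Write $W_a=w(C(a))$. The inequalities $a-2a(1-a)\le\mathbf 1_{C(a)}\le2a$ now give

$$
\sum_{t,a}x_t(a)W_a\ge\tfrac1{30},\qquad\sum_{t,a:\,j\in C(a)}x_t(a)\le8\quad\text{if }w_j>0.\tag{7}
$$

Let $\xi=10^{-10}\theta^4$. Call $(t,a)$ *good* if $W_a>0$ and

$$
\langle(a+\bar a_t)\sigma_t\rangle\le240W_a,\qquad Q_t\le\xi W_a.\tag{8}
$$

The first samples form a feasible solution, so $\sum_t\langle\bar a_t\sigma_t\rangle=\langle1-\sigma\rangle\le1$. Pairs that are not good therefore contribute at most $2/240+Q/\xi\le1/60$ to the first sum in (7). Let $\nu_C$ be the sum of $x_t(a)/8$ over good pairs with core $C$. Then $w,\nu$ satisfy (2).

*Step 2: similar strategies of earlier agents.* For a good pair $(t,b)$ and $i<t$, let $\mathcal N_i$ consist of the footprints $a$ for which $(i,a)$ is good and $C(a)\sim C(b)$. Put $n_{t,b}=\sum_{i<t}x_i(\mathcal N_i)$.

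By (3), the sum of $x_i(a)x_t(b)w(C(a)\cap C(b))$ over all good $(i,a),(t,b)$ with similar cores is at least $64\gamma/24$. The terms with $i=t$ contribute at most $4\sum_{t,j}w_j\bar a_t(j)^2\le96Q\le2\gamma/3$. Therefore

$$
\sum_{(t,b)\text{ good}}x_t(b)W_b\,n_{t,b}\ge\gamma.\tag{9}
$$

The second inequality in (7) gives $\theta W_bn_{t,b}\le8W_b$, so $n_{t,b}\le8/\theta$.

*Step 3: fluctuation of marginal gains.* Fix a good pair $(t,b)$ and write $W=W_b$. Define

$$
L_\pm(r)=\pm\langle(b-\bar a_t)r\rangle-\eta\langle(b+\bar a_t)r\rangle,\qquad\Phi_{t,b}=\mathbb E\max\{0,L_+(\tilde R_t),L_-(\tilde R_t)\}.
$$

Jensen's inequality applied to $\bar a_t=\mathbb Ea'_t$, and the symmetry of the two samples, give

$$
\sum_{(t,b)\text{ good}}x_t(b)\Phi_{t,b}\le2F.\tag{10}
$$

Whenever $a_i\in\mathcal N_i$, mark agent $i$ independently with probability $\theta/384$. Let $I_i$ indicate a mark, and put $\pi_i=\mathbb EI_i$ and $J_i=\prod_{k<i}(1-I_k)$. Then $\sum_i\pi_i=\theta n_{t,b}/384\le1/48$. For $\pi_i>0$, define

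$$
\hat a_i=\mathbb E[a_i\mid I_i=1],\qquad\rho_i=\mathbb E\Big[J_i\prod_{k<t,\,k\ne i}(1-a_k)\Big].
$$

Both $\sum_iJ_iI_i$ and $\sum_iJ_i\pi_i$ are at most 1. By independence,

$$
\begin{aligned}
2\Phi_{t,b}&\ge\sum_i\mathbb E\big[J_iI_iL_-(\tilde R_t)+J_i\pi_iL_+(\tilde R_t)\big]\\
&=\sum_i\pi_i\big[L_-(\rho_i(1-\hat a_i))+L_+(\rho_i(1-\bar a_i))\big]\\
&\ge\sum_i\pi_i\big[\langle b\hat a_i\rho_i\rangle-\langle b\bar a_i\rho_i\rangle-\langle\bar a_t\hat a_i\rho_i\rangle-2\eta\langle(b+\bar a_t)\rho_i\rangle\big].
\end{aligned}\tag{11}
$$

To estimate these four terms, note that

$$
\sigma-\tfrac1{48}\le\rho_i\le\min\{\sigma_i,\ \sigma_t+\bar a_i\sigma_i\}.
$$

Every $a\in\mathcal N_i$ has $W_a\le W/\theta$. Thus (8) gives $\langle(\hat a_i+\bar a_i)\sigma_i\rangle\le240W/\theta$ and $Q_i\le\xi W/\theta$. It follows that

$$
\begin{aligned}
\langle b\hat a_i\rho_i\rangle&\ge\tfrac14\cdot\tfrac1{48}\,\theta W,\\
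\langle(b+\bar a_t)\rho_i\rangle&\le240W+2\langle\bar a_i\sigma_i\rangle\le720W/\theta,\\
\langle b\bar a_i\rho_i\rangle&\le\sqrt{\langle b\rho_i\rangle Q_i}\le27\sqrt\xi\,W/\theta,\\
\langle\bar a_t\hat a_i\rho_i\rangle&\le\sqrt{\langle\hat a_i\sigma_i\rangle}\big(\sqrt{Q_t}+\sqrt{Q_i}\big)\le31\sqrt\xi\,W/\theta.
\end{aligned}
$$

The first line uses the similarity of the cores, and the last two use the Cauchy–Schwarz inequality. By the choice of $\xi$ and $\eta$, each bracket in the last line of (11) is at least $\theta W/400$. Combining (9), (10) and (11) gives $4F\ge\theta^2\gamma/(384\cdot400)$. Hence $F\ge\zeta$. □

We return to the theorem. The case $\mathrm{OPT}=0$ is trivial, so scale the weights to make $\mathrm{OPT}=1$. If $\mu<1/12$, then $\frac32\varepsilon\mu\le\varepsilon/8$. Otherwise Lemma 3 and $\mu\le1/4$ give $\frac32\varepsilon\mu\le\frac\kappa2(F+Q+V)$. In both cases Lemma 2 yields

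$$
(1-\varepsilon/8)\,\mathrm{OPT}\le(2-\varepsilon/2)\,\mathrm{ALG}.\tag{12}
$$

This proves the first ratio.

For the implementation, put $\tau_t=\varepsilon/(200t^2)$. Estimate $s_t$ by $\lceil N/\tau_t^2\rceil$ fresh simulations of Steps 3–5 with the stored distributions $x_1,\dots,x_{t-1}$. The expected error in the maximum norm is at most $\tau_t$. Solve Step 2 with this estimate until its optimality condition is violated by at most $\tau_t\max_{a\in\mathcal X_t}\langle a\rangle$. For this concave quadratic program, $O(1/\tau_t)$ Frank–Wolfe iterations suffice (Jaggi, 2013).

Since $\langle a\rangle\le\mathrm{OPT}$ for every strategy, the expected violation of (4) is at most $7\tau_t\mathrm{OPT}$. Conditional on the simulations, all $x_t$ are fixed, and the proof used their optimality only through (4). The right side of (12) thus increases in expectation by at most $7\sum_t\tau_t\mathrm{OPT}\le\varepsilon\,\mathrm{OPT}/16$. This proves the second ratio. □

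### 3.3. Ratios for mobile sensing

Call a set system *$K$-chained* if it can be partitioned into chains under inclusion so that each node belongs to sets of at most $K$ chains. Cores centered at one site form a chain. Edge-weighted matching with free disposal corresponds to $K=1$, with the weight levels of each offline vertex as nodes.

**Theorem 3.** *There is an absolute constant $c>0$ such that the polynomial-time implementation of Algorithm 1 has the following ratios.*

*(a) It has ratio $1/2+c/K$ on instances based on a $K$-chained system. In particular, it has ratio $1/2+c/(2\Delta+1)^2$ for mobile sensing with integer positions and $\min\{\delta_t,\ln2/\lambda_t\}\le\Delta$ for all $t$.*

*(b) It has ratio $1/2+c/\log_2(2D)$ for mobile sensing with finite strategy sets and at most $D$ nodes in each core.*

**Proof.** By Theorem 2, it suffices to verify the collision property. Let $w,\nu$ satisfy (2), with $w(B)=1$.

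(a) Take $\theta=1/2$. In a chain with union $U$, group the sets according to $2^{-\ell-1}w(U)<w(C)\le2^{-\ell}w(U)$, for $\ell\ge0$. For a group $g$, let $W_g$ be this upper bound and $\nu_g$ its total $\nu$-mass. Two sets in the same group are similar and intersect in weight at least $W_g/2$. Since $\sum_gW_g\le2K$,

$$
\phi^2\le\Big(\sum_g\nu_gW_g\Big)^2\le2K\sum_g\nu_g^2W_g.
$$

Thus (3) holds with $\gamma=\phi^2/(4K)$. At most $(2\Delta+1)^2$ integer points lie within distance $\Delta$ of a node, which gives the special case.

(b) Take $\theta=1/2400$, so that $\sqrt{3\theta}\le1/28$. Let $\mathcal S_\ell$ consist of the cores with $2^{\ell-1}<w(C)\le2^\ell$. Let $y_{\ell j}$ be the $\nu$-mass of those containing $j$. Let $S_{\ell j}$ be the sum of $\nu_C\nu_{C'}$ over similar pairs in $\mathcal S_\ell$ containing $j$.

Represent node $j$ by an interval of measure $w_j$, all of whose points have location $v_j$. For fixed $\ell$, let $\Pi$ be a Poisson process of intensity $2^{-\ell}$ on these intervals. Join two points if some disk contains these two points of $\Pi$ and no other. An edge between coincident locations is an isolated component. The remaining edges belong to the Delaunay graph of the sampled locations. The graph is therefore planar and can be oriented with outdegrees at most 3. Fix a rule for choosing this orientation.

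Add a point $z$ at node $j$ to $\Pi$. Let $Y_\ell(z)$ be the $\nu$-mass of the sets in $\mathcal S_\ell$ that contain exactly two points, namely $z$ and an out-neighbor of $z$. We use the Mecke formula $\mathbb E\sum_{z\in\Pi}g(z,\Pi)=2^{-\ell}\int\mathbb Eg(z,\Pi\cup\{z\})\,dz$ (Last and Penrose, 2017). It gives

$$
\int\mathbb EY_\ell(z)\,dz=2^\ell\sum_{C\in\mathcal S_\ell}\nu_C\Pr(|\Pi\cap C|=2)\ge\frac17\sum_{C\in\mathcal S_\ell}\nu_Cw(C).\tag{13}
$$

The inequality holds because $xe^{-x}/2\ge1/7$ on $[1/2,1]$. As $z$ has at most three out-neighbors,

$$
\mathbb EY_\ell(z)^2\le3\sum_{C,C'\in\mathcal S_\ell:\ j\in C\cap C'}\nu_C\nu_{C'}2^{-\ell}w(C\cap C')\le3S_{\ell j}+3\theta y_{\ell j}^2.
$$

Hence $\mathbb EY_\ell(z)\le\sqrt{3S_{\ell j}}+y_{\ell j}/28$. We also have $Y_\ell(z)\le y_{\ell j}$.

Call $(\ell,j)$ *relevant* if $w_j\le2^\ell\le56Dw_j$. If $w_j>2^\ell$, then $y_{\ell j}=0$. Nodes with $w_j<2^\ell/(56D)$ carry at most $1/28$ of the weight of any set in $\mathcal S_\ell$. Summing (13) over $\ell$ therefore gives

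$$
\sum_{(\ell,j)\text{ relevant}}w_j\sqrt{3S_{\ell j}}\ge\Big(\frac17-\frac2{28}\Big)\sum_C\nu_Cw(C)\ge\frac\phi{14}.
$$

Each node has at most $\log_2(112D)$ relevant indices. By the Cauchy–Schwarz inequality,

$$
\sum_{\ell,j}w_jS_{\ell j}\ge\frac{\phi^2}{588\log_2(112D)}.
$$

The left side is at most the left side of (3). □

## 4. Tightness of the ratios

The bounds in this section hold with unlimited computation. In each proof we draw an input at random and bound the expected value of every deterministic algorithm. The same bound then holds for randomized algorithms.

### 4.1. Collinear nodes

**Theorem 4.** *For every $K\ge2$, no sequential algorithm has ratio above $1/2+1/(2K)$ on mobile sensing instances with $K!$ collinear nodes of equal weight, $\lambda_t=0$, and at most $(K-1)!$ nodes per sensing disk. This holds whether agents may use all positions within their allowable distances or only integer positions. If arbitrary finite sets of positions are allowed, it also holds when each node can be sensed from at most $K$ sites.*

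**Proof.** Put $\Delta_0=1$ and $\Delta_k=6k\Delta_{k-1}$. A level-0 cluster is a single node at its *anchor*. A level-$k$ cluster with anchor $c$ consists of $k$ clusters of level $k-1$, with anchors $c+6i\Delta_{k-1}$ for $0\le i<k$. Take one level-$K$ cluster anchored at 0.

A level-$k$ cluster lies in $[c,c+\Delta_k]$, and the anchors at this level are distinct multiples of $6\Delta_k$. Different level-$k$ clusters are thus at least $5\Delta_k$ apart.

To process a level-$k$ cluster, release an agent at its anchor with allowable distance $6(k-1)\Delta_{k-1}$ and sensing radius $\Delta_{k-1}$. This agent can cover any one child completely. It cannot sense two children at once or any node outside the cluster. Next, reserve one child uniformly at random and process the other $k-1$ children recursively. Sending every agent to its reserved child covers all nodes.

Let $r_k$ be the largest expected fraction of a level-$k$ cluster that an algorithm can cover with the agents released for it and its descendants. We may credit the first agent with a whole child. That child is reserved with probability $1/k$. Hence $r_1=1$ and

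$$
r_k\le\frac1k+\Big(\frac1k\cdot\frac{k-1}k+\frac{k-1}k\cdot\frac{k-2}k\Big)r_{k-1}=\frac1k+\frac{(k-1)^2}{k^2}r_{k-1}.
$$

It follows that $K^2r_K\le1+2+\dots+K$, which is the required bound.

The optimal solution uses only anchors, and these are integers. If each agent is restricted to the anchors of its children, every node can be sensed from at most $K$ sites. □

Positive decay factors with $\lambda_t\delta_t\le\tau$ change this bound by a factor of at most $e^\tau$.

### 4.2. General mosaics

**Theorem 5.** *Let $\mathcal F$ be a class of finite set systems that is closed under disjoint unions and contains mosaics of arbitrarily large order. No sequential algorithm has ratio above $1/2$ on the Boolean instances based on $\mathcal F$, even if it knows the set system in advance.*

**Proof.** Fix an integer $n\ge2$ and put $K=n^2$ and $T=n^{K+1}$. Take a mosaic of order $k$ much larger than $T$, with $w(B)=1$. Discard nodes and sets of weight zero, and keep $T$ of its partitions. Let $C_t(j)$ be the member of $\mathcal P_t$ that contains $j$. After renumbering the partitions, there is a node set $U$ with $w(U)\ge1/T!$ such that

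$$
w(C_1(j))\le\dots\le w(C_T(j))\qquad(j\in U).\tag{14}
$$

The following lemma shows that decisions on later sets cannot exploit random outcomes on earlier sets.

**Lemma 4.** *Visit the members of $\mathcal P_1,\dots,\mathcal P_T$ in a fixed order, one partition after another. At $C\in\mathcal P_t$, a decision $d_C\in\{0,1\}$ is made using the past. A fresh Bernoulli variable $X_C$ with fixed mean $q_t$ is then revealed. For fixed $T$,*

$$
\mathbb E\sum_{j\in U}w_j\Big[\prod_t\big(1-d_{C_t(j)}X_{C_t(j)}\big)-\prod_t\big(1-d_{C_t(j)}q_t\big)\Big]
$$

*tends to zero as $k\to\infty$, uniformly over the mosaic, the means and the decision rule.*

**Proof.** Telescoping writes the sum inside the expectation as $T$ terms. The $t$-th term is

$$
\sum_{A\in\mathcal P_t}(q_t-X_A)\sum_{j\in A\cap U}\omega_j\prod_{i>t}h_{C_i(j)}.\tag{15}
$$

Here $\omega_j=w_jd_A\prod_{i<t}(1-d_{C_i(j)}X_{C_i(j)})\in[0,w_j]$ is known before $X_A$. For $C\in\mathcal P_i$, the factor $h_C=1-d_Cq_i$ has at most two possible values, both in $[0,1]$.

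Fix $\tau\in(0,1)$ and $\ell\ge0$. Consider the part of (15) with $2^{-\ell-1}<w(A)\le2^{-\ell}$, and let $W_\ell$ be the total weight of these sets $A$. By (14), every later set $C$ appearing in this part has $w(C)>2^{-\ell-1}$. Select each such $C$ independently with probability

$$
p_C=\min\{1,\tau2^{\ell+1}w(C)\}\ge\tau.
$$

Let $\chi_C$ indicate selection and put $m_\ell=\sum_C\chi_C$. Replacing $h_C$ by $h_C\chi_C/p_C$ preserves the expectation.

Condition on the selections. There are at most $2^{m_\ell}$ assignments of values to the selected $h_C$. For each fixed assignment, the sum is a martingale whose increment at $A$ has absolute value at most

$$
c_A=\sum_{j\in A\cap U}w_j\prod_{i>t}\frac{\chi_{C_i(j)}}{p_{C_i(j)}}.
$$

The Azuma–Hoeffding moment bound shows that the expected maximum of these martingales is at most $(2m_\ell\sum_Ac_A^2)^{1/2}$. The same holds for their negatives.

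If $p_C<1$, then $w(C)<w(A)/\tau$, so $w(A\cap C)\le w(A)/(k\tau)$. Split the pairs of nodes in $A\cap U$ according to whether they share a later set with $p_C<1$. This gives

$$
\mathbb Ec_A^2\le w(A)^2\Big(1+\frac{T\tau^{-T}}{k\tau}\Big)\le2w(A)^2
$$

once $k\ge T\tau^{-T-1}$. Since $\sum_\ell W_\ell=1$, the Cauchy–Schwarz inequality bounds the absolute value of the expectation of (15) by

$$
\sum_\ell2\sqrt{2^{-\ell}W_\ell\,\mathbb Em_\ell}\le2\Big(\sum_\ell2^{-\ell}\,\mathbb Em_\ell\Big)^{1/2}.
$$

As $\min\{1,x\}\le\sqrt x$, a set $C$ contributes at most

$$
\sqrt{2\tau w(C)}\sum_{\ell:\,2^{-\ell}<2w(C)}2^{-\ell/2}\le7\sqrt\tau\,w(C)
$$

to the last sum. The total error is therefore at most $2T\sqrt{7T}\,\tau^{1/4}$, and $\tau$ was arbitrary. □

Choose $k$ so that the error in Lemma 4 is at most $1/(n\,T!)$. Take $T$ disjoint copies of the set system. In each copy, set $E_j=w_j/w(U)$ on $U$ and $E_j=0$ elsewhere. Each copy has weight 1.

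*The input.* There are $T'=T-T/n$ stages. At stage $t$, let $L_t$ be the set of copies that have not been retired. Then $|L_t|=T-t+1\ge n^K$. Choose uniformly random nested sets

$$
L_t\supseteq L_t^1\supset\dots\supset L_t^{K+1}=\{i_t\},\qquad|L_t^r|=n^{K+1-r}.
$$

The stage has rounds $r=1,\dots,K$. In round $r$, visit the sets $C\in\mathcal P_t$ in a fixed order. For each, toss a coin with success probability $1/(K+n-r+1)\le1/(n+1)$. At the first success for $C$, release an agent whose strategies are the copies of $C$ in $L_t^r$. After round $K$, retire copy $i_t$.

Each $C$ produces an agent with probability $n/(n+1)$. Sending all agents of stage $t$ to $i_t$ gives

$$
\mathbb E\,\mathrm{OPT}\ge T\,\frac{n-1}{n+1}.\tag{16}
$$

*The value of an algorithm.* Fix a deterministic algorithm. Call a placement in round $r$ of stage $t$ *lucky* if its copy belongs to $L_t^{r+1}$. This has probability $1/n$. Lucky placements thus contribute at most $T/n$ in expectation. Copies that are never retired contribute at most another $T/n$.

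Condition on all the nested sets and consider the copy $i_m$, where $m\le T'$. In each stage $t$, it can receive unlucky placements in at most one round, namely the round with $i_m\in L_t^r\setminus L_t^{r+1}$. Let $X_C$ be the coin for $C$ in that round and $q_t$ its mean. Put $d_C=1$ exactly when $C$ has not yet produced an agent and the algorithm would place it in $i_m$ upon a success. If there is no such round, put $d_C=X_C=q_t=0$.

Lemma 4 applies. Define $y_j=\sum_td_{C_t(j)}q_t$. Since $1-q\ge e^{-(1+1/n)q}$ for $0\le q\le1/(n+1)$, the expected weight in $i_m$ missed by all unlucky placements is at least

$$
\mathbb E\sum_jE_je^{-(1+1/n)y_j}-\frac1n.\tag{17}
$$

Now remove the conditioning. The quantity $\mathbb E\sum_jE_jy_j$ is the expected total weight of unlucky placements in $i_m$. They occur only in stages $t<m$. The placements of one stage have total weight at most 1. Given the history through stage $t$, the copy $i_m$ is uniform among the $T-t$ remaining copies. Hence

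$$
\mathbb E\sum_jE_jy_j\le\sum_{t<m}\frac1{T-t}\le\ln\frac T{T-m}.
$$

By Jensen's inequality, (17) is at least $(1-m/T)^{1+1/n}-1/n\ge1-m/T-2/n$. Therefore

$$
\mathbb E\,\mathrm{ALG}\le\frac{2T}n+\sum_{m\le T'}\Big(\frac mT+\frac2n\Big)\le T\Big(\frac12+\frac4n\Big).
$$

Comparing with (16) and letting $n\to\infty$ completes the proof. □

The next theorem collects the results.

**Theorem 6.** *The following statements hold for randomized sequential algorithms and input sequences fixed in advance.*

*(a) Let $\mathcal F$ be a class of finite set systems closed under disjoint unions. A ratio above $1/2$ is achievable on the Boolean instances based on $\mathcal F$ if and only if, for some $k$, no member of $\mathcal F$ has a mosaic of order $k$. In that case a polynomial-time algorithm has ratio $1/2+2^{-O(k)}$ on all instances based on $\mathcal F$, Boolean or not.*

*(b) For planar mobile sensing with finite strategy sets and at most $D\ge3$ nodes per sensing disk, the best ratio is at least $1/2+\Omega(1/\log D)$ and at most $1/2+O(\log\log D/\log D)$. Without a bound on $D$, it equals $1/2$.*

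*(c) If strategy sets are arbitrary finite sets of sites and each node can be sensed from at most $K$ sites, the best ratio for Elfes sensors is $1/2+\Theta(1/K)$.*

**Proof.** Part (a) follows from Theorems 1, 2 and 5. For part (b), use Theorem 3(b), Theorem 4 with the largest $K$ such that $(K-1)!\le D$, and the greedy ratio $1/2$ of Fisher et al. (1978). Part (c) follows from Theorems 3(a) and 4. □

## 5. Conclusions

For Boolean coverage over classes closed under disjoint unions, large mosaics are the only obstacle to beating sequential greedy online. In planar sensing, sensors of many different sizes create such mosaics, and greedy is optimal in the unrestricted problem. A bound on the number of nodes per disk, or on the number of sites from which a node can be sensed, permits a strictly better ratio for any number of agents.

The constants in our algorithmic bounds are very small, so the results locate the 1/2 barrier without showing a practical improvement over greedy. Useful constants remain to be found. It also remains to close the $\log\log D$ gap in the plane and to determine how the best gain depends on the order of the excluded mosaic.
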